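# A short proof of Kůrková's theorem on limits of networks with a fixed number of hidden units

Claude

*Autonomous unpublished manuscript*

## Abstract

Kůrková described the limits of balanced sequences of one-hidden-layer networks with a fixed number of smooth units: they are linear combinations of partial derivatives of the unit with respect to its parameters. Her theorem assumes that the unit is uniformly continuous and not derivative recursive. We prove it in a few lines from Taylor's formula and elementary linear algebra. The proof needs neither assumption, so it also covers perceptrons and Gaussian radial units, which the original hypotheses exclude.

**Keywords**

One-hidden-layer networks, fixed number of hidden units, balanced sequences, Taylor's formula, finite-dimensional function spaces.

## 1 Introduction

A network with two nearly equal hidden units and large output weights of opposite signs can compute a difference quotient. Girosi and Poggio [1] used this to show that networks of a fixed size can converge to a function that none of them computes. Kůrková [2] asked which limits can arise. Her main result [2, Theorem 4.1] concerns *balanced* sequences, in which the inner parameters converge and the output weights grow at most polynomially in the reciprocal of the distance to the limiting parameters. Under a linear independence assumption, it says that every limit is a linear combination of derivatives of the unit.

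Her proof, including its auxiliary Lemma 7.2, groups the units by their limiting parameters and follows the individual coefficients of their Taylor expansions. It passes to a subsequence three times. Twice it divides by the largest coefficient to contradict the independence assumption. We know of no other proof of the general statement.

Related descriptions exist for special families. Units with one real parameter belong to the theory of $\gamma$-polynomials; see de Boor [3] and Braess [4]. Fernández [5, Theorem 3.2] determined the Sobolev closure of the set of linear combinations of a fixed number of translates of a kernel on the line. Bioli et al. [6] used divided differences to describe locally the limits of hyperbolic tangent networks with one input. These works need no growth condition on the weights, but they do not treat an arbitrary unit with several parameters on an arbitrary domain.

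Our proof keeps Kůrková's idea of expanding each unit at its limiting parameter. The simplification is that the coefficients of the expansion need not be examined at all. The truncated expansions lie in one finite-dimensional space of functions, and it is a textbook fact that such a space is closed under pointwise limits. We include the proof of this fact, so Taylor's formula is the only analytic tool that is quoted.

Section 2 gives the definitions and states Kůrková's theorem, and section 3 recalls the easy opposite inclusion. Section 4 states the theorem in the stronger form that our argument gives. Section 5 applies it to the standard units, and section 6 compares the two arguments. The proofs are collected in section 7, where the proof of the main theorem can be read independently of the others.

## 2 Balanced sequences and derivative recursive units

Throughout, $p,d,m$ are positive integers, $\mathbb N=\{0,1,2,\dots\}$, $A\subseteq\mathbb R^d$ and $\phi\in\mathcal C^\infty(\mathbb R^{p+d})$. We write $\phi(\mathbf y,\mathbf x)$, where $\mathbf y\in\mathbb R^p$ is the parameter of a hidden unit and $\mathbf x\in\mathbb R^d$ is its input. For $\mathbf s\in\mathbb N^p$ and $\mathbf h\in\mathbb R^p$ put

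$$|\mathbf s|=\sum_j s_j,\qquad \mathbf s!=\prod_j s_j!,\qquad \mathbf h^{\mathbf s}=\prod_j h_j^{s_j},\qquad D^{\mathbf s}=\frac{\partial^{|\mathbf s|}}{\partial y_1^{s_1}\cdots\partial y_p^{s_p}},$$

with the convention $0^0=1$. Let $\mathcal D(\phi,A)$ be the linear span of the functions $D^{\mathbf s}\phi(\mathbf y,\cdot)$ on $A$, where $\mathbf y\in\mathbb R^p$ and $\mathbf s\in\mathbb N^p$. The case $\mathbf s=\mathbf 0$ is included.

A sequence of networks with $m$ hidden units,

$$f_n(\mathbf x)=\sum_{i=1}^m w_{in}\,\phi(\mathbf y_{in},\mathbf x),\qquad n=1,2,\dots, \tag{2.1}$$

is *balanced* if for each $i$ there are $\mathbf y_i\in\mathbb R^p$ and $k_i\in\mathbb N$ such that $\mathbf y_{in}\to\mathbf y_i$ and $w_{in}\|\mathbf y_{in}-\mathbf y_i\|_\infty^{k_i}$ converges. Convergent output weights, which are listed as a separate case in [2], correspond to $k_i=0$. As in [2], $\hat{\mathcal F}(\phi,A,m,*)$ denotes the set of uniform limits on $A$ of balanced sequences with $m$ hidden units.

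The unit $\phi$ is *derivative recursive* on $A$ if there is a nontrivial linear relation on $A$ among finitely many functions $D^{\mathbf s}\phi(\mathbf y,\cdot)$ with distinct pairs $(\mathbf y,\mathbf s)$. If $\phi$ is odd or even in $\mathbf y$, the relation may not involve two different parameter vectors that are negatives of each other.

**Theorem 2.1 (Kůrková [2, Theorem 4.1])** *If $\phi$ is uniformly continuous and is not derivative recursive on $A$, then $\hat{\mathcal F}(\phi,A,m,*)\subseteq\mathcal D(\phi,A)$ for all $m$.*

## 3 Partial derivatives as limits of networks

The difference quotients used in [1] and in [2, Theorem 3.1] form balanced sequences. This gives the opposite inclusion, which we record only to complete the description of the limits.

**Proposition 3.1** *If $A$ is compact, then each function in $\mathcal D(\phi,A)$ belongs to $\hat{\mathcal F}(\phi,A,m,*)$ for some $m$.*

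## 4 Limits of balanced sequences

The following theorem contains Theorem 2.1. It drops both assumptions made there and requires only pointwise convergence. It also specifies which derivatives can occur.

**Theorem 4.1** *Let $\phi\in\mathcal C^\infty(\mathbb R^{p+d})$, let $A\subseteq\mathbb R^d$, and let the networks (2.1) converge pointwise on $A$ to $f:A\to\mathbb R$. Suppose that for each $i$ we have $\mathbf y_{in}\to\mathbf y_i$ and that $w_{in}\|\mathbf y_{in}-\mathbf y_i\|_\infty^{k_i}$ is bounded, where $k_i\in\mathbb N$. Then $f$ belongs to*

$$V=\operatorname{span}\{D^{\mathbf s}\phi(\mathbf y_i,\cdot)|_A:\ 1\le i\le m,\ |\mathbf s|\le k_i\}.$$

*In particular, $\hat{\mathcal F}(\phi,A,m,*)\subseteq\mathcal D(\phi,A)$ for all $m$.*

Together with Proposition 3.1, this gives

$$\bigcup_{m\ge1}\hat{\mathcal F}(\phi,A,m,*)=\mathcal D(\phi,A)$$

for every smooth unit and every compact $A$.

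In this generality, the condition on the output weights cannot be omitted.

**Proposition 4.2** *There are $\phi\in\mathcal C^\infty(\mathbb R^2)$ and a sequence of networks with one hidden unit such that the inner parameters converge and the networks converge uniformly on $[0,1]$ to a function outside $\mathcal D(\phi,[0,1])$.*

## 5 Perceptrons and Gaussian radial units

The two examples studied in [2] have parameters $\mathbf y=(\mathbf v,b)\in\mathbb R^{d+1}$. They are the perceptron and the Gaussian radial unit,

$$P_\psi(\mathbf v,b,\mathbf x)=\psi(\mathbf v\cdot\mathbf x+b),\qquad B_\gamma(\mathbf v,b,\mathbf x)=\exp(-b^2\|\mathbf x-\mathbf v\|^2),$$

where $\|\cdot\|$ is the Euclidean norm. Neither satisfies the hypotheses of Theorem 2.1.

**Proposition 5.1** *The units $B_\gamma$ and $P_\psi$, for any $\psi\in\mathcal C^\infty(\mathbb R)$, are derivative recursive on every $A\subseteq\mathbb R^d$.*

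Theorem 4.1 applies to both. For $\psi=\tanh$ we have $\psi'=1-\psi^2$, and each parameter derivative of $B_\gamma$ is a polynomial multiple of $B_\gamma$. So the limits of balanced sequences have the respective forms

$$\sum_{i=1}^m Q_i\bigl(\mathbf x,\tanh(\mathbf v_i\cdot\mathbf x+b_i)\bigr)\qquad\text{and}\qquad\sum_{i=1}^m Q_i(\mathbf x)\exp(-b_i^2\|\mathbf x-\mathbf v_i\|^2).$$

Here the $Q_i$ are polynomials and the $(\mathbf v_i,b_i)$ are the limiting parameters. These forms of the derivatives were computed in [2, Theorems 5.1 and 5.2].

## 6 Discussion

In [2], linear independence is used to rule out divergent coefficients in the Taylor expansions. But the theorem asks only that the limit have some representation by derivatives, and this representation need not be the limit of the given ones. Our proof describes an element of $V$ by its values at finitely many inputs, and these values converge by hypothesis. This removes the grouping of units, the odd and even cases, the subsequences and both arguments by contradiction.

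Like the original theorem, Theorem 4.1 concerns convergent inner parameters and polynomially growing output weights. It does not describe the full closure of the set of networks with $m$ units.

## 7 Proofs

**Proof of Proposition 3.1**

Let $\mathbf u_j$ be the $j$-th coordinate vector of $\mathbb R^p$. For smooth $g$ put

$$\Delta_{jn}g(\mathbf y)=n\bigl(g(\mathbf y+\mathbf u_j/n)-g(\mathbf y)\bigr)=\int_0^1\frac{\partial g}{\partial y_j}(\mathbf y+t\mathbf u_j/n)\,dt.$$

Iterating this identity shows that $\Delta_{1n}^{s_1}\cdots\Delta_{pn}^{s_p}\phi(\mathbf y,\mathbf x)$ is an average of values $D^{\mathbf s}\phi(\mathbf z,\mathbf x)$ with $\|\mathbf z-\mathbf y\|_\infty\le|\mathbf s|/n$. Since $D^{\mathbf s}\phi$ is uniformly continuous on compact sets, this average tends to $D^{\mathbf s}\phi(\mathbf y,\mathbf x)$ uniformly on $A$.

The iterated difference is a network with inner parameters $\mathbf y+\mathbf l/n$, where $\mathbf l\in\mathbb N^p$ and $l_j\le s_j$. Its output weights are $c_{\mathbf l}n^{|\mathbf s|}$, with $c_{\mathbf l}$ independent of $n$. So the sequence is balanced, with all exponents equal to $|\mathbf s|$. Finally, a linear combination of balanced sequences is a balanced sequence with more hidden units. $\square$

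**Proof of Theorem 4.1**

Put $\mathbf h_{in}=\mathbf y_{in}-\mathbf y_i$ and replace each unit by its Taylor polynomial:

$$g_n=\sum_{i=1}^m w_{in}\sum_{|\mathbf s|\le k_i}\frac{\mathbf h_{in}^{\mathbf s}}{\mathbf s!}\,D^{\mathbf s}\phi(\mathbf y_i,\cdot)|_A\ \in V.$$

For each $\mathbf x\in A$, Taylor's formula gives a constant $C_{\mathbf x}$, independent of $n$, such that

$$|f_n(\mathbf x)-g_n(\mathbf x)|\le C_{\mathbf x}\sum_{i=1}^m|w_{in}|\,\|\mathbf h_{in}\|_\infty^{k_i+1}.$$

The right side tends to $0$, because $w_{in}\|\mathbf h_{in}\|_\infty^{k_i}$ is bounded and $\mathbf h_{in}\to\mathbf 0$. Hence $g_n\to f$ pointwise on $A$.

The space $V$ is finite-dimensional, and only its zero element vanishes at every point of $A$. So the point evaluations span the dual space of $V$. Choose $\mathbf x_1,\dots,\mathbf x_r\in A$ whose evaluations form a basis of the dual space, and let $e_1,\dots,e_r\in V$ be the dual basis. Then $g_n=\sum_{j=1}^r g_n(\mathbf x_j)e_j$, and letting $n\to\infty$ at each point of $A$ gives

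$$f=\sum_{j=1}^r f(\mathbf x_j)\,e_j\in V\subseteq\mathcal D(\phi,A).\qquad\square$$

**Proof of Proposition 4.2**

Let $\phi(y,x)=e^{-1/y^2}e^{xy}$ for $y\ne0$, and let $\phi(0,x)=0$. This function is smooth, and $e^{n^2}\phi(1/n,x)=e^{x/n}\to1$ uniformly on $[0,1]$.

All parameter derivatives of $\phi$ vanish at $y=0$. At $y\ne0$ they have the form $Q(x)e^{xy}$ with $Q$ a polynomial. Thus each element of $\mathcal D(\phi,[0,1])$ is annihilated by a finite product of operators $\frac{d}{dx}-y$ with $y\ne0$. No such product annihilates the constant $1$. $\square$

**Proof of Proposition 5.1**

The functions $P_\psi(\mathbf 0,1,\cdot)$ and $P_\psi(\mathbf 0,2,\cdot)$ are constant, hence linearly dependent. Their parameter vectors are neither equal nor opposite.

For the Gaussian unit, put $\rho=\|\mathbf x-\mathbf v\|$. At $b=1$ we have

$$\sum_{j=1}^d\frac{\partial^2B_\gamma}{\partial v_j^2}=(4\rho^2-2d)B_\gamma,\qquad\frac{\partial B_\gamma}{\partial b}=-2\rho^2B_\gamma.$$

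So at the single parameter vector $(\mathbf v,1)$, and for all $\mathbf x$,

$$\sum_{j=1}^d\frac{\partial^2B_\gamma}{\partial v_j^2}+2\frac{\partial B_\gamma}{\partial b}+2d\,B_\gamma=0.\qquad\square$$
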